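\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pb}{{\bullet}}
\newcommand{\pw}{{\circ}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}

\title{Near-Optimally Solving Zero-Sum POSGs in Polynomial Time\\ When Bounded Memory Suffices in Every Subgame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic programming for zero-sum partially observable stochastic games (zs-POSGs) relies on compact approximations of value functions over occupancy states, yet its known guarantees do not improve when such approximations exist. This paper gives guarantees that do. Suppose that each stage's optimal value function is within $\delta$, at every occupancy state, reachable or not, of the value function of an \emph{unknown} one-shot game with $m$ actions per player. This holds whenever $m$ memory states let both players play $\delta$-optimally from every occupancy state. For fixed $m$, we compute the value within $2H\delta+\epsilon$, and $m$-state strategies that lose at most $27H^2\delta+\epsilon$, where $H$ is the effective horizon. The time is polynomial in the model size, the horizon and $1/\epsilon$, whatever the players observe. The main tool is an update operator that does not amplify errors. Under the randomized exponential time hypothesis, the degree of the polynomial must grow at least linearly with $m$, even for $\delta=0$. When the number of observations is bounded, we also give randomized algorithms polynomial in $m$. They lose $30\delta+\epsilon$ for a fixed discount factor below one; for arbitrary discount factors, the coefficient of $\delta$ grows exponentially with the horizon.
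\end{abstract}

\section{Introduction}

Dynamic programming under partial observability goes back to \citet{astrom} and to \citet{smallwood}, who represented the value function of a partially observable Markov decision process (POMDP) by finitely many vectors. Exact updates were later made polynomial in the number of vectors that the action-value functions need \citep{klc}. For zero-sum partially observable stochastic games (zs-POSGs), the classical exact methods take time at least exponential in the horizon in the worst case \citep{kms,hbz}. A more recent approach plans over \emph{occupancy states}, which are distributions over hidden states and joint histories \citep{wiggers,delage,cunha}. Within it, \citet{source} obtained a point-based update by a linear program of size polynomial in the stored representation and the number of histories. This line of work has since been developed further \citep{escudie25,escudie26a,escudie26b}. Its premise is that the games we can hope to solve have value functions with compact approximations.

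Two obstacles separate this premise from an efficient algorithm. First, existing guarantees are insensitive to compactness. They are asymptotic \citep{escudie26b}, or they depend on how densely the sampled points cover a space of exponentially growing dimension \citep{source,escudie25,escudie26a}. Second, keeping a representation compact amplifies errors. If the data are within $e$ of a compact target, then the best compact fit is only guaranteed to be within $2e$ of that target, and this doubling recurs at every stage. The usual remedies are to use averaging schemes \citep{gordon}, or to assume that the function class is nearly closed under updates \citep{munos}. The weaker assumption that only the optimal value functions are nearly in the class is called \emph{realizability}. It does not ensure tractability in general, even for one player and linear classes \citep{weisz,kane}. Approximate linear programming avoids amplification \citep{alp}, but it needs known features and a single decision maker.

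This paper shows that realizability suffices in zs-POSGs for a natural nonlinear class: the value functions of one-shot games with a bounded number $m$ of actions. The assumption must hold at all occupancy states, not only the reachable ones. Our main contribution is an update operator whose errors add up across stages instead of multiplying. It yields a polynomial-time algorithm for every fixed $m$ (Theorem~\ref{thm:main}). In particular, if both players have $m$-state controllers that are near-optimal in every subgame, we find controllers of the same size whose loss is larger by a factor quadratic in the effective horizon, plus $\epsilon$. Under the randomized exponential time hypothesis, the exponent of the running time must depend on $m$ (Theorem~\ref{thm:hard}). That lower bound uses many observations. With boundedly many, a second operator gives running times polynomial in $m$, provided that the discount factor is fixed or the realizability error is exponentially small (Theorem~\ref{thm:poly}). To our knowledge, these are the first running-time bounds for general zs-POSGs in terms of the size of an approximate representation of their value functions.

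\section{Background}

This section recalls the model, introduces the representation and states our assumption.

\subsection{Problem Formulation}

We follow the notation of \citet{source}. A zs-POSG is a tuple $M=(X,U,Z,p,r,s_0,\gamma,\ell)$ in which player $\pb$ maximizes and player $\pw$ minimizes. The sets of hidden states $X$, joint controls $U=U^\pb\times U^\pw$ and joint observations $Z=Z^\pb\times Z^\pw$ are finite. The first state has law $s_0$. At each stage $\tau=0,\dots,\ell-1$, control $u$ in state $x$ pays $\gamma^\tau r(x,u)$ to player $\pb$. It produces state $y$ and observation $z$ with probability $p(y,z|x,u)$. Each player sees only its own controls and observations.

We allow any $\gamma\in[0,1]$ and call $H=\sum_{\tau<\ell}\gamma^\tau$ the \emph{effective horizon}. Rewards are scaled so that $H\|r\|_\infty\le1$, which puts all returns in $[-1,1]$. The model is given explicitly by rational numbers, and $|M|$ is its encoding length. We write $\triangle(S)$ for the distributions on $S$, and $[m]=\{1,\dots,m\}$. Throughout, $\epsilon\in(0,1)$.

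\subsection{Problem Reformulation}

An \emph{occupancy state} is a distribution $s\in\triangle(X\times O^\pb\times O^\pw)$. We let the history sets $O^\pb$ and $O^\pw$ be arbitrary finite sets. In the \emph{subgame} $(\tau,s)$, nature draws $(x,o^\pb,o^\pw)$ from $s$, each player learns its own history, and stages $\tau,\dots,\ell-1$ are played from $x$. The value of this subgame, discounted from stage $\tau$, is $\upsilon^*_\tau(s)$. The value of $M$ is $\upsilon_0^*(s_0)$.

A \emph{table} $G=(g_x)_{x\in X}$ assigns a matrix $g_x\in\mathbb R^{A\times B}$ to each hidden state. The finite sets $A$ and $B$ hold the \emph{plans} of the two players. The table represents the function
\[
\val_G(s)=\max_{\sigma^\pb}\min_{\sigma^\pw}\sum_{x,o^\pb,o^\pw,a,b}s(x,o^\pb,o^\pw)\,\sigma^\pb(a|o^\pb)\,\sigma^\pw(b|o^\pw)\,g_x(a,b),
\]
where $\sigma^\pb$ and $\sigma^\pw$ map histories to distributions over plans. An \emph{$m$-table} has $A=B=[m]$ and entries in $[-1,1]$. Smaller tables are padded by repeating plans. Tables whose plans are continuation policies are the matrix-valued states of depth-limited solving \citep{brown,milec}.

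The \emph{backup} $\BB G$ is the table with plan sets $U^\pb\times A^{Z^\pb}$ and $U^\pw\times B^{Z^\pw}$. Its entry for state $x$ and plans $(u^\pb,(a_{z^\pb}))$ and $(u^\pw,(b_{z^\pw}))$ is
\[
r(x,u)+\gamma\sum_{y,z}p(y,z|x,u)\,g_y(a_{z^\pb},b_{z^\pw}).
\]
Starting from the zero table, the plans of $\BB^{\ell-\tau}0$ are the deterministic policy trees \citep{hbz}. By Kuhn's theorem, this table represents $\upsilon^*_\tau$. Although $\BB G$ may be exponentially larger than $G$, the number $\val_{\BB G}(s)$ is the value of a two-step game with perfect recall. The sequence form \citep{kms} computes it in time polynomial in the sizes of $M$, $G$ and $s$.

A \emph{controller} for a player has a finite set of nodes at each stage. It draws a control given the current node, and then draws the next node given the node, the control and the observation. In a subgame, the player draws the first node given its history. The controller is \emph{$\Delta$-optimal} if, in every subgame, some such draw guarantees the value of that subgame up to $\Delta$ against all policies of the opponent.

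\subsection{Uniform Continuity Properties}

Earlier work compares one value function at two occupancy states, through concavity and convexity \citep{wiggers}, Lipschitz continuity \citep{delage}, or maxima of concave functions \citep{cunha,source}. Of this, we need only that $\val_G$ is $1$-Lipschitz in $\|\cdot\|_1$ when $G$ has entries in $[-1,1]$. We also need to compare two value functions at all occupancy states. Define
\[
d(G,G')=\sup_s\,\bigl(\val_G(s)-\val_{G'}(s)\bigr),\qquad \|G-G'\|=\sup_s\,\bigl|\val_G(s)-\val_{G'}(s)\bigr|,
\]
and define $\|G-\upsilon^*_\tau\|$ likewise. Below, stochastic matrices have rows summing to one. Inequalities and the addition of scalars are entrywise.

\begin{theorem}[Adapted from \citet{gpr}; proof in Appendix~\ref{app:compare}]\label{thm:compare}
Let $G$ and $G'$ be tables with plan sets $A,B$ and $A',B'$. Then $d(G,G')$ is the least $\eta$ for which there are stochastic matrices $f\in\mathbb R^{A\times A'}$ and $h\in\mathbb R^{B'\times B}$ with
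\begin{equation}\label{eq:compare}
g_xh^\top\le fg'_x+\eta\qquad\text{for all }x\in X.
\end{equation}
The supremum defining $d(G,G')$ is attained in $\triangle(X\times A\times B')$. Moreover, $d(\BB G,\BB G')\le\gamma\,d(G,G')$.
\end{theorem}

\citet{gpr}, building on \citet{peski}, compare two information structures across all games. Theorem~\ref{thm:compare} uses their minimax argument with the two roles exchanged. Related linear programs appear in \citep{myerson,bbm}.

We measure realizability by
\[
\delta_m=\max_{\tau}\ \min_{m\text{-tables }G}\ \|G-\upsilon^*_\tau\|.
\]
For example, $\delta_m=0$ for a POMDP whose value functions have at most $m$ vectors. The same holds for a fully observable game with at most $m$ controls per player, whose tables are its action-value matrices.

More generally, suppose that both players have $\delta$-optimal controllers with $m$ nodes per stage. At each stage, take the table of expected returns of pairs of nodes. Each player guarantees $\upsilon^*_\tau(s)$ up to $\delta$ in this table, so $\delta_m\le\delta$. Thus a small $\delta_m$ is necessary for small near-optimal controllers to exist. This raises the following question.

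\begin{center}
\fbox{\parbox{.92\linewidth}{\emph{If we know only that $\delta_m$ is small, and nothing about the tables that achieve it, can we solve $M$ efficiently?}}}
\end{center}

\section{Exploiting Realizability}

This section constructs the update operator, converts tables into controllers, and gives a pruning operator. The update never commits to a fitted table, because that step can double the error. It keeps all small pieces of tables that agree with the data and reasons about them together.

Fix $m$ and a resolution $\xi$, where $1/\xi$ is a positive integer. Put $D=4m^2$.
\begin{itemize}
\item A \emph{grid matrix} is an $m\times m$ matrix with entries in $\xi\mathbb Z\cap[-1,1]$. A \emph{grid table} is an $m$-table made of grid matrices.
\item A \emph{patch} $P$ assigns grid matrices to a set of at most $D+1$ hidden states, its domain. It is \emph{short} if the domain has at most $D$ states. The patches of a grid table are its restrictions to such sets.
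\item A \emph{probe} is an occupancy state in $\triangle(X\times[m]\times[m])$ that charges at most $D+1$ hidden states and whose probabilities are multiples of $\xi/((D+1)m^2)$.
\end{itemize}
A patch is a table on its domain, so $\val_P(s)$ is defined for probes supported there. A function $\varphi$ on probes is an \emph{$e$-estimate} of a table or patch $P$ if $|\varphi(s)-\val_P(s)|\le e$ at all such probes.

For a family $\cK$ of patches and a short $P\in\cK$, let $\cK(P,y)$ be the set of matrices $g$ with $P\cup\{y\mapsto g\}\in\cK$. If $y$ is in the domain of $P$, this set is $\{P(y)\}$. When all these sets are nonempty, we define the \emph{envelope} $\mathcal E(\cK,P)$. In this table, player $\pb$ has plans $a\in[m]$. The plans of player $\pw$ are the distributions $\nu\in\triangle([m])$ whose probabilities are multiples of $\xi/m$. The entry for state $y$ and plans $(a,\nu)$ is
\[
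\max_{g\in\cK(P,y)}\ \sum_b g(a,b)\,\nu(b).
\]

\begin{algorithm}[ht]
\caption{$\mathtt{update}(\varphi,e,s)$}\label{alg:update}
\begin{algorithmic}
\STATE $\cL\gets$ the set of patches of which $\varphi$ is an $e$-estimate.
\FOR{$\theta\in\xi\mathbb Z\cap[-2,2]$}
\STATE $\cK\gets\cL$.
\WHILE{some short $P\in\cK$ has an empty $\cK(P,y)$, or has $\val_{\BB\mathcal E(\cK,P)}(s)<\theta$}
\STATE Delete from $\cK$ the patch $P$ and all patches that extend it.
\ENDWHILE
\STATE Call $\theta$ \emph{feasible} if $\cK\ne\emptyset$.
\ENDFOR
\STATE \textbf{return} (largest feasible $\theta$) $-\ \gamma e$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Proof in Appendix~\ref{app:update}]\label{thm:update}
Let $\varphi$ be an $e$-estimate of an unknown grid table $G$.
\begin{enumerate}
\item[(a)] For every occupancy state $s$, we have $|\mathtt{update}(\varphi,e,s)-\val_{\BB G}(s)|\le\gamma e+3\xi$.
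\item[(b)] From $\varphi$ and $e$, one can compute an $m$-table $\hat G$ with $\|\hat G-G\|\le4e+4\xi$.
\end{enumerate}
Each computation takes time $|X|^{O(m^2)}(2m/\xi)^{O(m^4)}$ times a polynomial in the input length.
\end{theorem}

The coefficient of $e$ in part (a) is $\gamma$, as for an exact backup. The difficulty is that the surviving patches need not be the restrictions of one table, and their plans need not correspond to those of $G$. However, the matrices $f$ and $h$ in \eqref{eq:compare} range over a space whose dimension does not depend on $X$. Helly's theorem then provides one patch whose one-state extensions all compare with $G$ through the \emph{same} matrices.

The next result recovers policies from tables alone, so no policies need to be stored during planning.

\begin{theorem}[Proof in Appendix~\ref{app:controller}]\label{thm:controller}
Let $G_0,\dots,G_\ell$ be tables with entries in $[-1,1]$ and $G_\ell=0$. Put $\rho_\tau=\|G_\tau-\BB G_{\tau+1}\|$. Each player has a controller whose stage-$\tau$ nodes are its plans in $G_\tau$, and which guarantees $\val_{G_\tau}(s)$ up to $\sum_{i=\tau}^{\ell-1}\gamma^{i-\tau}\rho_i$ in every subgame $(\tau,s)$.
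\begin{enumerate}
\item[(a)] For bounded $|Z|$, these controllers are computable in polynomial time.
\item[(b)] For $m$-tables and any $Z$, controllers with $\rho_i+3\xi$ in place of $\rho_i$ are computable in time $(2m|X|/\xi)^{O(m)}$ times a polynomial in the input length.
\end{enumerate}
\end{theorem}

Our second operator shrinks an explicit table. Dominance tests \citep{hbz,source} remove redundant elements, but do not relate what remains to the smallest approximate representation. \citet{drabent} study the choice of a small portfolio of strategies for a single matrix game. The following operator competes with every $m$-table at all occupancy states, and its output size does not depend on the input table.

\begin{theorem}[Proof in Appendix~\ref{app:prune}]\label{thm:prune}
Let $W$ be a table with entries in $[-1,1]$, and let $m,t\ge1$ and $R\ge2$ be integers. A randomized algorithm, in expected time polynomial in $m$, $t$, $R$ and the length of $W$, returns $O(t\,m^2R^3\log(mRt))$ mixtures of plans for each player. The restriction $\hat W$ of $W$ to these mixtures always satisfies
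\[
\|\hat W-W\|\le(4t+2)\min_{m\text{-tables }G}\|G-W\|+6\sqrt m\,R^{-t}.
\]
\end{theorem}

Take $R=2$ and $t=\lceil\log_2(6m/\epsilon)\rceil$. The output then has $O(m^2)$ plans and the error of the best $m$-table, both up to logarithmic factors, with an additional error $\epsilon$.

\section{Value Iteration}

The first algorithm is a point-based value iteration whose points are the probes. Given $\delta\ge\delta_m$, it starts from $\varphi_\ell=0$ and $e_\ell=0$. For $\tau=\ell-1,\dots,0$ and every probe $s$, it sets
\begin{equation}\label{eq:vi}
\varphi_\tau(s)=\mathtt{update}(\varphi_{\tau+1},e_{\tau+1},s),\qquad e_\tau=\gamma e_{\tau+1}+2\delta+5\xi.
\end{equation}
The same probes serve every stage, and they need not be close to any reachable occupancy state. Tables and controllers are extracted only after the sweep, so their errors never feed back into it.

\begin{theorem}[Proof in Appendix~\ref{app:main}]\label{thm:main}
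Given $M$, $m$, $\epsilon$ and a number $\delta\ge\delta_m$, a deterministic algorithm computes
\begin{enumerate}
\item[(a)] the value $\upsilon^*_0(s_0)$ within $2H\delta+\epsilon$;
\item[(b)] $m$-tables $\hat G_\tau$ with $\|\hat G_\tau-\upsilon^*_\tau\|\le9H\delta+\epsilon$ for all $\tau$;
\item[(c)] for each player, a $(27H^2\delta+\epsilon)$-optimal controller with $m$ nodes per stage.
\end{enumerate}
Its running time is $|X|^{O(m^2)}(2mH/\epsilon)^{O(m^4)}$ times a polynomial in $\ell$ and the input length.
\end{theorem}

The second algorithm stores explicit tables. It applies $\BB$ at every stage and prunes periodically by Theorem~\ref{thm:prune}. It needs no bound on $\delta_m$ as input, but its tables and controllers may be larger than $m$.

\begin{theorem}[Proof in Appendix~\ref{app:poly}]\label{thm:poly}
Let $|Z|$ be bounded by a constant. Given $M$, $m$ and $\epsilon$, a randomized algorithm always returns tables within $\Delta$ of each $\upsilon^*_\tau$, and $\Delta$-optimal controllers for both players, with either of the following guarantees.
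\begin{enumerate}
\item[(a)] For fixed $\gamma<1$, we have $\Delta=30\delta_m+\epsilon$, and the expected time is $\poly(|M|,\ell,m,1/\epsilon)$.
\item[(b)] For any $\gamma\le1$, we have $\Delta=3K^\ell\delta_m+\epsilon$ with $K=O(\ell\log(2\ell)+\log(m/\epsilon))$, and the expected time is $\poly(|M|,\ell,m,\log(1/\epsilon))$.
\end{enumerate}
\end{theorem}

Taking the least $m$ with $\delta_m\le\epsilon$ gives another reading of part (a). For fixed $\gamma<1$ and $|Z|$, the value functions of every zs-POSG can be approximated within $O(\epsilon)$ in time polynomial in $|M|$, $\ell$, $1/\epsilon$ and the size of their smallest $\epsilon$-approximations by tables.

\section{A Lower Bound}

The exponent in Theorem~\ref{thm:main} grows with $m$, and Theorem~\ref{thm:poly} restricts $|Z|$. Neither feature can be removed under the randomized exponential time hypothesis. This hypothesis states that, for some $a>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $O(2^{an})$.

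\begin{theorem}[Proof in Appendix~\ref{app:hard}]\label{thm:hard}
Assume the randomized exponential time hypothesis, and fix a rational $\gamma\in(0,1]$. There is a $c>0$ such that, for every sufficiently large $m$, no bounded-error algorithm computes $\upsilon^*_0(s_0)$ within $\epsilon$ in time $O((\ell|M|/\epsilon)^{cm})$ on all games with $\delta_m=0$. This holds even for POMDPs.
\end{theorem}

\section{Conclusion}

We have shown that a zs-POSG can be solved near-optimally in polynomial time when its optimal value functions are close to tables of bounded size. The tables need not be known, and the class need not be closed under backups. With boundedly many observations, tables of polynomial size suffice if the discount factor is fixed or the approximation is exponentially accurate.

These results have limits. The assumption concerns all occupancy states, and it can fail in games that are easy to solve from their initial state. Algorithm~\ref{alg:update} establishes tractability but is too slow for practical use, and its exponent $O(m^4)$ does not match the lower bound $\Omega(m)$. We also leave open whether, for bounded $|Z|$ and $\gamma$ close to one, error $\poly(\ell)\,\delta_m+\epsilon$ can be achieved in time polynomial in $m$.

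\begin{thebibliography}{99}\small
\bibitem[Amenta(1994)]{amenta} N.~Amenta. Helly-type theorems and generalized linear programming. \emph{Discrete Comput. Geom.}, 1994.
\bibitem[\AA str\"om(1965)]{astrom} K.~J. \AA str\"om. Optimal control of Markov processes with incomplete state information. \emph{J. Math. Anal. Appl.}, 1965.
\bibitem[Bergemann et~al.(2022)]{bbm} D.~Bergemann, B.~Brooks, S.~Morris. Counterfactuals with latent information. \emph{Amer. Econ. Rev.}, 2022.
\bibitem[Blumer et~al.(1989)]{blumer} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 1989.
\bibitem[Brown et~al.(2018)]{brown} N.~Brown, T.~Sandholm, B.~Amos. Depth-limited solving for imperfect-information games. \emph{NeurIPS}, 2018.
\bibitem[Calabro et~al.(2008)]{cikp} C.~Calabro, R.~Impagliazzo, V.~Kabanets, R.~Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J. Comput. Syst. Sci.}, 2008.
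\bibitem[Cunha et~al.(2023)]{cunha} R.~F. Cunha, J.~Castellini, J.~Peralez, J.~S. Dibangoye. On convex optimal value functions for POSGs. arXiv preprint, 2023.
\bibitem[de~Farias and Van~Roy(2003)]{alp} D.~P. de~Farias, B.~Van~Roy. The linear programming approach to approximate dynamic programming. \emph{Oper. Res.}, 2003.
\bibitem[Delage et~al.(2023)]{delage} A.~Delage, O.~Buffet, J.~S. Dibangoye, A.~Saffidine. HSVI can solve zero-sum partially observable stochastic games. \emph{Dyn. Games Appl.}, 2023.
\bibitem[Drabent et~al.(2025)]{drabent} K.~Drabent, O.~Kub\'i\v{c}ek, V.~Lis\'y. Understanding optimal portfolios of strategies for solving two-player zero-sum games. arXiv:2511.18658, 2025.
\bibitem[Escudie et~al.(2024)]{source} E.~Escudie, M.~Sabatelli, J.~S. Dibangoye. $\epsilon$-Optimally solving zero-sum POSGs. arXiv:2406.00054, 2024.
\bibitem[Escudie et~al.(2025)]{escudie25} E.~Escudie, M.~Sabatelli, O.~Buffet, J.~S. Dibangoye. $\epsilon$-Optimally solving two-player zero-sum POSGs. arXiv:2511.11282, 2025.
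\bibitem[Escudie et~al.(2026a)]{escudie26a} E.~Escudie, M.~Sabatelli, J.~S. Dibangoye. An $\epsilon$-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092, 2026.
\bibitem[Escudie et~al.(2026b)]{escudie26b} E.~Escudie, M.~Sabatelli, J.~S. Dibangoye. Conservative policy iteration for zero-sum POSGs. arXiv:2610.36847, 2026.
\bibitem[Esser et~al.(2012)]{esser} E.~Esser, M.~M\"oller, S.~Osher, G.~Sapiro, J.~Xin. A convex model for nonnegative matrix factorization and dimensionality reduction on physical space. \emph{IEEE Trans. Image Process.}, 2012.
\bibitem[Gensbittel et~al.(2022)]{gpr} F.~Gensbittel, M.~P\k{e}ski, J.~Renault. Value-based distance between information structures. \emph{Theor. Econ.}, 2022.
\bibitem[Gordon(1995)]{gordon} G.~J. Gordon. Stable function approximation in dynamic programming. \emph{ICML}, 1995.
\bibitem[Hansen et~al.(2004)]{hbz} E.~A. Hansen, D.~S. Bernstein, S.~Zilberstein. Dynamic programming for partially observable stochastic games. \emph{AAAI}, 2004.
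\bibitem[Horn(1950)]{horn} A.~Horn. On the singular values of a product of completely continuous operators. \emph{Proc. Natl. Acad. Sci.}, 1950.
\bibitem[Impagliazzo et~al.(2001)]{ipz} R.~Impagliazzo, R.~Paturi, F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem[Kaelbling et~al.(1998)]{klc} L.~P. Kaelbling, M.~L. Littman, A.~R. Cassandra. Planning and acting in partially observable stochastic domains. \emph{Artif. Intell.}, 1998.
\bibitem[Kane et~al.(2022)]{kane} D.~Kane, S.~Liu, S.~Lovett, G.~Mahajan. Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.
\bibitem[Kolaitis and Vardi(2000)]{kv} P.~G. Kolaitis, M.~Y. Vardi. A game-theoretic approach to constraint satisfaction. \emph{AAAI}, 2000.
\bibitem[Koller et~al.(1996)]{kms} D.~Koller, N.~Megiddo, B.~von Stengel. Efficient computation of equilibria for extensive two-person games. \emph{Games Econ. Behav.}, 1996.
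\bibitem[McShane(1934)]{mcshane} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 1934.
\bibitem[Milec et~al.(2025)]{milec} D.~Milec, V.~Kova\v{r}\'ik, V.~Lis\'y. Adapting beyond the depth limit: counter strategies in large imperfect information games. arXiv:2501.10464, 2025.
\bibitem[Munos and Szepesv\'ari(2008)]{munos} R.~Munos, C.~Szepesv\'ari. Finite-time bounds for fitted value iteration. \emph{J. Mach. Learn. Res.}, 2008.
\bibitem[Myerson(1997)]{myerson} R.~B. Myerson. Dual reduction and elementary games. \emph{Games Econ. Behav.}, 1997.
\bibitem[P\k{e}ski(2008)]{peski} M.~P\k{e}ski. Comparison of information structures in zero-sum games. \emph{Games Econ. Behav.}, 2008.
\bibitem[Smallwood and Sondik(1973)]{smallwood} R.~D. Smallwood, E.~J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. \emph{Oper. Res.}, 1973.
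\bibitem[Weisz et~al.(2021)]{weisz} G.~Weisz, P.~Amortila, C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.
\bibitem[Wiggers et~al.(2016)]{wiggers} A.~J. Wiggers, F.~A. Oliehoek, D.~M. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. arXiv:1606.06888, 2016.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}

\begin{proof}
Suppose that \eqref{eq:compare} holds, and fix $s$. Let $\sigma$ be optimal for player $\pb$ in $G$, and let $\sigma'$ be optimal for player $\pw$ in $G'$. View them as row vectors that depend on the histories. Then $\sigma'h$ is a strategy of player $\pw$ in $G$, and $\sigma f$ is a strategy of player $\pb$ in $G'$. Hence
\[
\val_G(s)\le\mathbb E_s[\sigma g_xh^\top\sigma'^\top]\le\mathbb E_s[\sigma fg'_x\sigma'^\top]+\eta\le\val_{G'}(s)+\eta .
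\]
Conversely, by the minimax theorem, the least $\eta$ in \eqref{eq:compare} equals
\[
\max_{s\in\triangle(X\times A\times B')}\Bigl(\min_h\mathbb E_s[(g_xh^\top)(a,b')]-\max_f\mathbb E_s[(fg'_x)(a,b')]\Bigr).
\]
Read a maximizer $s$ as an occupancy state with histories $a$ and $b'$. The first term is what player $\pb$ guarantees in $G$ by using its history as its plan, so it is at most $\val_G(s)$. Symmetrically, the second term is at least $\val_{G'}(s)$. This proves the first two claims.

For the last claim, take $f$ and $h$ satisfying \eqref{eq:compare}. Lift them to the backups by keeping the control and applying $f$, respectively $h$, independently to the plan attached to each observation. The immediate rewards agree, and the continuation terms satisfy \eqref{eq:compare}. The lifted matrices therefore satisfy \eqref{eq:compare} for $\BB G$ and $\BB G'$ with $\gamma\eta$ in place of $\eta$.
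\end{proof}

\section{Proof of Theorem~\ref{thm:update}}\label{app:update}

We use Helly's theorem: finitely many convex subsets of $\mathbb R^D$ have a common point if every $D+1$ or fewer of them do. We also use that a distribution on $N$ points is within $N/n$, in $\|\cdot\|_1$, of one whose probabilities are multiples of $1/n$.

The deletion loop is a local-consistency procedure from constraint satisfaction \citep{kv}. Step~2 below uses the bases of generalized linear programming \citep{amenta}. Subtracting $\gamma e$ from a maximum follows the extension formula of \citet{mcshane}.

\begin{proof}
Write $G=(g_x)$ and $\eta=2e+2\xi$. The family $\cL$ contains all patches of $G$ and is closed under restriction. Each deletion preserves closure under restriction.

\emph{Step 1: every patch in $\cL$ is locally correct.}
For a state $x$ and a matrix $g$, let $C_x(g)\subset\mathbb R^D$ be the set of quadruples $(f,h,f',h')$ of stochastic $m\times m$ matrices such that
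\[
gh^\top\le fg_x+\eta\qquad\text{and}\qquad g_xh'^\top\le f'g+\eta .
\]
For a patch $P$ with domain $T$, put $C(P)=\bigcap_{x\in T}C_x(P(x))$. For the empty patch, let $C(P)$ contain all quadruples. These sets are compact and convex.

Let $P\in\cL$ have a nonempty domain $T$. Then $\val_P$ and $\val_G$ differ by at most $2e$ at the probes supported on $T$. Every point of $\triangle(T\times[m]\times[m])$ is within $\xi$ of such a probe, so they differ by at most $\eta$ on this whole simplex. Theorem~\ref{thm:compare}, applied in both directions with state set $T$, gives $C(P)\ne\emptyset$.

\emph{Step 2: existence of an anchor.}
Let $\cK\subseteq\cL$ be nonempty and closed under restriction. We claim that there are a short $P\in\cK$ and a single quadruple $w$ such that
\begin{equation}\label{eq:anchor}
w\in C_y(g)\qquad\text{for all }y\in X\text{ and all }g\in\cK(P,y).
\end{equation}
We call such a patch an \emph{anchor}.

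Let $w(P)$ be the unique point of least Euclidean norm in $C(P)$. Let $\lambda$ be the maximum of $\|w(P)\|_2$ over $P\in\cK$. We first show that a short patch attains this maximum. Suppose that a maximizer $P$ has $D+1$ states. Its $D+1$ sets $C_x(P(x))$ and the open ball of radius $\lambda$ about the origin have no common point. By Helly's theorem, some $D+1$ or fewer of these sets have no common point. The ball is among them, because the other sets all contain $w(P)$. Restricting $P$ to the states of the remaining selected sets gives a short maximizer, which belongs to $\cK$.

Now let $P$ be a short maximizer, and let $P'\in\cK$ extend it. Then $w(P')\in C(P)$ and $\|w(P')\|_2\le\lambda=\|w(P)\|_2$. Uniqueness gives $w(P')=w(P)$. This proves \eqref{eq:anchor} with $w=w(P)$.

\emph{Step 3: proof of (a).}
Put $v=\val_{\BB G}(s)$, which lies in $[-2,2]$.

Suppose that $\theta\le v$. We show by induction over deletions that all patches of $G$ survive. While they do, every short patch $P$ of $G$ has $g_y\in\cK(P,y)$ for all $y$. The entry of $\mathcal E(\cK,P)$ at $(y,a,\nu)$ is then at least $\sum_bg_y(a,b)\nu(b)$. In \eqref{eq:compare}, take $f$ to be the identity, and take the row of $h$ indexed by $\nu$ to be $\nu$. This gives $d(G,\mathcal E(\cK,P))\le0$, and so $\val_{\BB\mathcal E(\cK,P)}(s)\ge v\ge\theta$. Thus no patch of $G$ triggers a deletion. A patch of $G$ extends only patches of $G$, so none is deleted. Hence $\theta$ is feasible.

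Suppose instead that $\theta$ is feasible. Let $P$ be an anchor of the final family $\cK$, with quadruple $(f,h,f',h')$. For each $b\in[m]$, choose a plan $\nu_b$ of the envelope within $\xi$ of row $b$ of $h$. By \eqref{eq:anchor}, for all $y$, $a$ and $b$,
\[
\max_{g\in\cK(P,y)}\sum_{b'}g(a,b')\nu_b(b')\le\max_{g\in\cK(P,y)}(gh^\top)(a,b)+\xi\le(fg_y)(a,b)+\eta+\xi .
\]
This is \eqref{eq:compare} for $f$ and the deterministic map $b\mapsto\nu_b$, so $d(\mathcal E(\cK,P),G)\le2e+3\xi$. Since $P$ survived,
\[
\theta\le\val_{\BB\mathcal E(\cK,P)}(s)\le v+\gamma(2e+3\xi).
\]
The largest feasible $\theta$ therefore lies in $[v-\xi,\ v+2\gamma e+3\xi]$. Subtracting $\gamma e$ proves (a).

\emph{Step 4: proof of (b).}
Run the deletion loop with only the test for an empty $\cK(P,y)$. As before, the patches of $G$ survive. For each surviving short $P$, form a table $G^P$ by choosing any matrix in $\cK(P,y)$ for each $y$. If $P$ is an anchor, then \eqref{eq:anchor} gives $\|G^P-G\|\le\eta$, so $\varphi$ is a $(3e+2\xi)$-estimate of $G^P$.

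Test all candidates $G^P$, and return any $\hat G$ of which $\varphi$ is a $(3e+2\xi)$-estimate. Then $\val_{\hat G}$ and $\val_G$ differ by at most $4e+2\xi$ at all probes. Define the sets $C_x(\hat g_x)$ with $4e+4\xi$ in place of $\eta$. By the argument of Step~1, any $D+1$ or fewer of them intersect. By Helly's theorem they all intersect, and Theorem~\ref{thm:compare} gives $\|\hat G-G\|\le4e+4\xi$.

\emph{Running time.}
There are $|X|^{O(m^2)}(2m/\xi)^{O(m^4)}$ patches and probes, and $4/\xi+1$ thresholds. Each pass of the loop deletes at least one patch. An envelope has at most $(m/\xi+1)^m$ plans per player, and each value test is one sequence-form linear program.
\end{proof}

\section{Proof of Theorem~\ref{thm:controller}}\label{app:controller}

\begin{proof}
By symmetry, we treat only player $\pb$. Fix $\tau$. Write $G_\tau=(g_x)$ with plan sets $A,B$, and $G_{\tau+1}=(g'_x)$ with plan sets $A',B'$. The controller's rule at this stage is described by nonnegative numbers $\pi(u^\pb|a)$ and $\pi(u^\pb,a'|a,z^\pb)$ satisfying
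\[
\sum_{u^\pb}\pi(u^\pb|a)=1,\qquad\sum_{a'}\pi(u^\pb,a'|a,z^\pb)=\pi(u^\pb|a).
\]
For a nonnegative measure $\mu$ on $X\times A$, define
\begin{align*}
\omega_\tau(\mu)&=\min_{b\in B}\sum_{x,a}\mu(x,a)\,g_x(a,b),\\
\mu^{u^\pw z^\pw}(y,a')&=\sum_{x,a,u^\pb,z^\pb}\mu(x,a)\,\pi(u^\pb,a'|a,z^\pb)\,p(y,z|x,u),\\
Q_\pi(\mu)&=\min_{u^\pw}\Bigl(\sum_{x,a,u^\pb}\mu(x,a)\,\pi(u^\pb|a)\,r(x,u)+\gamma\sum_{z^\pw}\omega_{\tau+1}(\mu^{u^\pw z^\pw})\Bigr).
\end{align*}
Say that $\pi$ has \emph{defect} $\rho$ if $Q_\pi\ge\omega_\tau-\rho$ on $\triangle(X\times A)$.

\emph{Existence.}
Theorem~\ref{thm:compare} gives $f$ and $h$ satisfying \eqref{eq:compare} for $G_\tau$, $\BB G_{\tau+1}$ and $\eta=\rho_\tau$. Row $a$ of $f$ is a distribution over tuples $(u^\pb,(a'_{z^\pb}))$, and its marginals define a rule $\pi$. Average \eqref{eq:compare} over $(x,a)\sim\mu$. For every plan of player $\pw$ in $\BB G_{\tau+1}$, the left side is at least $\omega_\tau(\mu)$. The minimum of the right side over these plans is $Q_\pi(\mu)+\rho_\tau$. So $\pi$ has defect $\rho_\tau$.

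\emph{Guarantee.}
Use a rule of defect $\rho_\tau$ at each stage. Let $J_\tau(\mu)$ be the return against a best response when the state and the node have law $\mu$, extended homogeneously to nonnegative measures. Player $\pw$ faces a POMDP, so $J_\tau$ is given by the formula for $Q_\pi$ with $J_{\tau+1}$ in place of $\omega_{\tau+1}$. For each $u^\pw$, the masses of the measures $\mu^{u^\pw z^\pw}$ sum to that of $\mu$. Backward induction from $J_\ell=\omega_\ell=0$ gives, for distributions $\mu$,
\[
J_\tau(\mu)\ge\omega_\tau(\mu)-\sum_{i=\tau}^{\ell-1}\gamma^{i-\tau}\rho_i .
\]
In subgame $(\tau,s)$, draw the first node by a strategy $\sigma^\pb$ that attains $\val_{G_\tau}(s)$. Put $\mu_{o^\pw}(x,a)=\sum_{o^\pb}s(x,o^\pb,o^\pw)\sigma^\pb(a|o^\pb)$. The controller guarantees $\sum_{o^\pw}J_\tau(\mu_{o^\pw})$, and $\sum_{o^\pw}\omega_\tau(\mu_{o^\pw})=\val_{G_\tau}(s)$. The stated guarantee follows.

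\emph{Computation.}
For bounded $|Z|$, the table $\BB G_{\tau+1}$ has polynomial size, and so does the linear program \eqref{eq:compare}. This proves (a).

For (b), we minimize $\rho$ over $(\pi,\rho)$ subject to $Q_\pi(\mu)\ge\omega_\tau(\mu)-\rho$ for finitely many $\mu$. We use the distributions that have at most $m+1$ support points and whose probabilities are multiples of $\xi/(m+1)$. There are $(2m|X|/\xi)^{O(m)}$ of them. As in the linear program of \citet{source}, each constraint becomes linear after introducing one variable for each pair $(u^\pw,z^\pw)$. That variable is bounded above by the $m$ linear forms whose minimum is $\omega_{\tau+1}(\mu^{u^\pw z^\pw})$. The optimum is at most $\rho_\tau$.

The function $Q_\pi$ is a minimum of linear forms with coefficients in $[-2,2]$, so it is concave and $2$-Lipschitz. The function $\omega_\tau$ is $1$-Lipschitz. The computed rule thus satisfies $Q_\pi\ge\omega_\tau-\rho_\tau-3\xi$ at all distributions with at most $m+1$ support points.

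Given any $\mu\in\triangle(X\times A)$, consider the polytope of distributions that agree with $\mu$ on the $m$ linear forms defining $\omega_\tau$. Its vertices have at most $m+1$ support points, and $\omega_\tau$ is constant on it. Concavity of $Q_\pi$ extends the inequality from the vertices to $\mu$. So the rule has defect $\rho_\tau+3\xi$.
\end{proof}

\section{Proof of Theorem~\ref{thm:prune}}\label{app:prune}

We relax the requirement that a stochastic matrix factor through $m$ plans to a bound on the sum of its column maxima. A relaxation of this kind is used in nonnegative matrix factorization \citep{esser}. The following lemma rounds it, with no dependence on the dimension.

\begin{lemma}\label{lem:markov}
Let $F\in\mathbb R^{A\times A}$ be stochastic. Suppose that every row of $F$ is at most a vector $q$ with $\sum_aq(a)\le m$. Draw $a_1,\dots,a_N$ independently with probabilities proportional to $q$, for a suitable $N=O(m^2R^3\log(mRt))$. With probability at least $1/2$, every row of $F^{2t+1}$ is within $6\sqrt mR^{-t}$, in $\|\cdot\|_1$, of the convex hull of the rows $F^j(a_i,\cdot)$ with $i\le N$ and $t<j\le2t$.
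\end{lemma}

\begin{proof}
\emph{The rows nearly lie in a small subspace.}
Let $A_+=\{a:q(a)>0\}$, which supports every row of every positive power of $F$. Give row vectors on $A_+$ the Euclidean norm $\|\mu\|_q^2=\sum_a\mu(a)^2/q(a)$. The map $L\colon\mu\mapsto\mu F$ has squared Hilbert--Schmidt norm
\[
\sum_{a,a'\in A_+}q(a)\frac{F(a,a')^2}{q(a')}\le\sum_{a,a'\in A_+}q(a)F(a,a')\le m .
\]
Put $n=mR^2$, and let $\varsigma_1\ge\varsigma_2\ge\cdots$ denote singular values, padded with zeros. Horn's inequality \citep{horn} gives $\prod_{i\le n}\varsigma_i(L^t)\le\prod_{i\le n}\varsigma_i(L)^t$. With the inequality of arithmetic and geometric means, this yields $\varsigma_n(L^t)\le(m/n)^{t/2}=R^{-t}$. So there is a subspace $Y$ of dimension less than $n$ such that each $\mu F^t$ is within $R^{-t}\|\mu\|_q$ of $Y$ in $\|\cdot\|_q$.

For $j>t$, the distribution $\mu=F^{j-t}(a,\cdot)$ is at most $q$, so $\|\mu\|_q\le1$. Cauchy--Schwarz gives $\|\cdot\|_1\le\sqrt m\|\cdot\|_q$. Hence there are points $y_j(a)\in Y$ with
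\[
\|F^j(a,\cdot)-y_j(a)\|_1\le\beta:=\sqrt mR^{-t}.
\]

\emph{In every direction, many rows are nearly extreme.}
Fix a column vector $\psi\in[-1,1]^A$, and put $\psi_j=F^j\psi$. Let
\[
\zeta=4R^{-t},\qquad\theta=\max_a\psi_{2t+1}(a)-\zeta,\qquad\kappa_j=\max_a\psi_j(a)-\theta .
\]
The sequence $\kappa_j$ is nonincreasing and $\kappa_{2t+1}=\zeta$. Also $\kappa_j\le4$, because $\zeta\le2$.

If $j\le2t$ and the set $S_j=\{a:\psi_j(a)>\theta\}$ has $q(S_j)<1/R$, then for every $a$,
\[
\psi_{j+1}(a)-\theta\le\sum_{a'\in S_j}F(a,a')\,\kappa_j\le q(S_j)\,\kappa_j<\kappa_j/R .
\]
If this held for all $t<j\le2t$, we would get $\zeta=\kappa_{2t+1}<4R^{-t}=\zeta$. So $q(S_j)\ge1/R$ for some such $j$, and $S_j$ has sampling probability at least $1/(mR)$.

\emph{One sample serves all directions.}
We use the following net theorem \citep{blumer}. For a set system of VC dimension at most $n$ and $\alpha\le1/2$, a sample of size $O(\alpha^{-1}(n\log(1/\alpha)+\log(1/\chi)))$ meets every set of probability at least $\alpha$, except with probability $\chi$.

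For each $j$, the sets $\{a:y_j(a)\psi>\theta'\}$, as $\psi$ and $\theta'$ vary, have VC dimension at most $\dim Y+1\le n$. Take $\alpha=1/(mR)$ and $\chi=1/(2t)$. With probability at least $1/2$, our sample succeeds for all $t<j\le2t$.

On this event, fix $\psi$ and take $j$ as above. The set $\{a:y_j(a)\psi>\theta-\beta\}$ contains $S_j$, so it contains some $a_i$. Then
\[
F^j(a_i,\cdot)\psi>\theta-2\beta\ge\max_aF^{2t+1}(a,\cdot)\psi-6\sqrt mR^{-t}.
\]
By the minimax theorem, the $\|\cdot\|_1$-distance from a vector $\mu$ to a polytope $C$ is $\max_{\psi\in[-1,1]^A}(\mu\psi-\max_{\nu\in C}\nu\psi)$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Let $W=(w_x)$ have plan sets $A,B$. Minimize $\eta\ge0$ over stochastic matrices $F\in\mathbb R^{A\times A}$ and $\tilde F\in\mathbb R^{B\times B}$ and vectors $q\in\mathbb R^A$, subject to
\[
w_x\tilde F^\top\le Fw_x+\eta\quad(x\in X),\qquad F(a,\cdot)\le q\quad(a\in A),\qquad\sum_aq(a)\le m .
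\]
This is a linear program. Suppose that an $m$-table $G$ has $\|G-W\|=\delta$. Theorem~\ref{thm:compare} gives stochastic matrices with $w_xh^\top\le fg_x+\delta$ and $g_xh'^\top\le f'w_x+\delta$. Composing them gives $w_x(h'h)^\top\le ff'w_x+2\delta$. Every row of $ff'$ is at most the sum of the $m$ rows of $f'$, and this sum has mass $m$. So the optimum satisfies $\eta\le2\delta$.

Take an optimal solution. Repeated composition gives
\[
w_x(\tilde F^{2t+1})^\top\le F^{2t+1}w_x+(2t+1)\eta .
\]
Sample as in Lemma~\ref{lem:markov}, check its conclusion by linear programming, and repeat until the check succeeds. At most two trials are needed in expectation.

Let $S$ be the matrix of the $Nt$ selected rows. Some stochastic matrix $\Lambda$ makes each row of $\Lambda S$ lie within $6\sqrt mR^{-t}$ of the corresponding row of $F^{2t+1}$. Since the entries of $W$ lie in $[-1,1]$,
\[
w_x(\tilde F^{2t+1})^\top\le\Lambda(Sw_x)+\eta',\qquad\text{where }\eta'=(4t+2)\delta+6\sqrt mR^{-t}.
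\]
By Theorem~\ref{thm:compare}, restricting player $\pb$ to the rows of $S$ lowers the value by at most $\eta'$ at every occupancy state. Restricting player $\pw$ as well cannot lower it further.

Apply the same procedure to $(-w_x^\top)$ to select the mixtures of player $\pw$. By symmetry, the doubly restricted table $\hat W$ also exceeds $W$ in value by at most $\eta'$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Take $1/\xi=\lceil78H^2/\epsilon\rceil$. Rounding the entries of best approximations gives grid tables $G_\tau$ with $\|G_\tau-\upsilon^*_\tau\|\le\delta+\xi$ and $G_\ell=0$. These tables appear only in the analysis. By Theorem~\ref{thm:compare},
\[
\|\BB G_{\tau+1}-\upsilon^*_\tau\|\le\delta+\xi,\qquad\text{hence}\qquad\|\BB G_{\tau+1}-G_\tau\|\le2\delta+2\xi .
\]
Suppose that $\varphi_{\tau+1}$ is an $e_{\tau+1}$-estimate of $G_{\tau+1}$. By Theorem~\ref{thm:update}(a) and \eqref{eq:vi}, every probe $s$ satisfies
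\[
|\varphi_\tau(s)-\val_{G_\tau}(s)|\le\gamma e_{\tau+1}+3\xi+2\delta+2\xi=e_\tau .
\]
By induction, each $\varphi_\tau$ is an $e_\tau$-estimate of $G_\tau$, and $e_\tau\le H(2\delta+5\xi)$.

For (a), return $\mathtt{update}(\varphi_1,e_1,s_0)$. Its error is at most $\gamma e_1+3\xi+\delta+\xi\le e_0\le2H\delta+\epsilon$.

For (b), put $\hat G_\ell=0$ and apply Theorem~\ref{thm:update}(b) at every earlier stage. This gives
\[
\|\hat G_\tau-\upsilon^*_\tau\|\le4e_\tau+4\xi+\delta+\xi\le\Delta:=9H\delta+25H\xi .
\]

For (c), Theorem~\ref{thm:compare} gives $\|\hat G_\tau-\BB\hat G_{\tau+1}\|\le2\Delta$. In any subgame, the controllers of Theorem~\ref{thm:controller}(b) therefore lose at most
\[
\Delta+H(2\Delta+3\xi)\le27H^2\delta+78H^2\xi\le27H^2\delta+\epsilon .
\]
The sweep makes one update per probe and stage. The running time follows from Theorems~\ref{thm:update} and~\ref{thm:controller}.
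\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

\begin{proof}
Choose positive integers $k,t$, an integer $R\ge2$ and a rational $\xi\ge6mR^{-t}$, as specified below. Put $K=4t+3$ and $G_\ell=0$. For $\tau=\ell-1,\dots,0$, set $G_\tau=\BB G_{\tau+1}$. If $k$ divides $\tau$, prune $G_\tau$ by Theorem~\ref{thm:prune} and round its entries toward zero to multiples of $\xi$.

Mixing and rounding do not increase the largest absolute entry, so all entries stay in $[-1,1]$. A backup turns $n$ plans into at most $|U|n^{|Z|}$. For fixed $k$ and $|Z|$, the expected time is therefore polynomial in $|M|$, $\ell$, $m$, $t$, $R$ and the length of $\xi$.

Put $e_\tau=\|G_\tau-\upsilon^*_\tau\|$, with $e_\tau=0$ for $\tau\ge\ell$, and put $\rho_\tau=\|G_\tau-\BB G_{\tau+1}\|$. At a stage without pruning, $\rho_\tau=0$ and $e_\tau\le\gamma e_{\tau+1}$.

At a stage with pruning, $\BB G_{\tau+1}$ is within $\gamma^ke_{\tau+k}$ of $\upsilon^*_\tau$. It is thus within $\gamma^ke_{\tau+k}+\delta_m$ of an $m$-table. Theorem~\ref{thm:prune} and the rounding give $\rho_\tau\le(K-1)(\gamma^ke_{\tau+k}+\delta_m)+2\xi$. Consequently,
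\begin{equation}\label{eq:rec}
\max(e_\tau,\rho_\tau)\le K\gamma^ke_{\tau+k}+K\delta_m+2\xi .
\end{equation}
In a subgame at stage $\tau$, the controllers of Theorem~\ref{thm:controller}(a) lose at most $e_\tau+\sum_{i\ge\tau}\gamma^{i-\tau}\rho_i$. This quantity also bounds the error of the table $G_\tau$.

For (a), take $t=1$, $\xi=\epsilon/9$, $R=\lceil6m/\xi\rceil$ and the least $k$ with $\gamma^k\le1/14$. Then $K=7$, and \eqref{eq:rec} bounds all $e_\tau$ and $\rho_\tau$ by $14\delta_m+4\xi$. Prunings are $k$ stages apart, so the loss is at most
\[
\Bigl(1+\frac{14}{13}\Bigr)(14\delta_m+4\xi)\le30\delta_m+\epsilon .
\]

For (b), take $k=1$, $R=2$ and the least $t\ge1$ with $6m2^{-t}\le\epsilon(4t+3)^{-\ell}$. Put $\xi=\epsilon K^{-\ell}$. Then $t=O(\ell\log(2\ell)+\log(m/\epsilon))$. Since $K\ge7$, inequality \eqref{eq:rec} bounds $e_\tau$ and $\rho_\tau$ by $K^{\ell-\tau}(7\delta_m/6+\xi/3)$. The loss is at most
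\[
\Bigl(1+\frac76\Bigr)K^\ell\Bigl(\frac{7\delta_m}{6}+\frac\xi3\Bigr)\le3K^\ell\delta_m+\epsilon .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

\begin{proof}
Consider a $k$-partite graph $(V,E)$, with $k\ge2$, nonempty classes $V_1,\dots,V_k$ and $E\ne\emptyset$. Suppose that it has at most one $k$-clique. We build a POMDP with $\delta_{2k+2}=0$ whose value reveals whether the clique exists.

\emph{Construction.}
For $e\in E$ and $v\in V$, put
\[
L=8k^3,\qquad\theta=\frac{\binom k2-\frac12}{4k},\qquad\lambda_e(v)=\mathbf 1[v\in e]-\frac7{4k}.
\]
The states are $+$, $-$, a sink, and the pairs $(j,v)$ with \emph{counter} $j\in\{0,\dots,k\}$ and $v\in V$. The sink is absorbing and pays zero under every control. Elsewhere, the controls act as follows.
\begin{itemize}
\item $\mathtt{write}(w)$, for $w\in V_j$, is legal at counter $j-1$ and pays zero. It moves $(j-1,v)$ to $(j,w)$ if $v\in V_j$, and to $(j,v)$ otherwise.
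\item $\mathtt{test}$ is legal at $(k,v)$ and pays $-\gamma\theta/|E|$. It reveals a uniformly random edge $e$ and moves to $\pm$ with probability $(1\pm\lambda_e(v))/2$.
\item $\mathtt{accept}$ is legal at $\pm$. It pays $\pm1$ and moves to the sink.
\item $\mathtt{exit}(i)$, for $i\in[k]$, is always legal and moves to the sink. It pays $L(\mathbf 1[v\in V_i]-1/k)$ at $(j,v)$, and zero at $\pm$.
\end{itemize}
An illegal control pays $-L$ and moves to the sink. Every transition other than a legal test gives a null observation. The horizon is $\ell=k+2$. The initial state has counter $0$ and is uniform over $k$ fixed vertices, one from each class. We divide all rewards by $L\ell$ at the end to meet our normalization.

\emph{Every value function has at most $2k+2$ vectors.}
Fix a stage $\tau<\ell$. List the value vectors of the $k$ exits and of $\mathtt{accept}$. If the clique exists, consider for each $j$ the policy that writes its vertices in $V_{j+1},\dots,V_k$, tests, and then accepts on the clique's edges and exits on the others. List its vector $\beta_j$ if enough stages remain to complete it. We show that, at every belief, every deterministic policy earns at most the best listed vector.

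Only a policy that begins by writing or testing needs an argument. Its first control is legal at a single counter $j$. Outside that counter, its vector is $0$ at the sink and $-L$ elsewhere. There it is at most every exit vector, and it equals $\beta_j$ whenever $\beta_j$ is listed. So it suffices to consider beliefs supported on counter $j$.

Writing does not change the masses of the classes. The best exit earns $L$ times the excess of the largest mass over $1/k$, which is nonnegative. It is therefore at least as good as any policy that, before testing, exits, acts illegally or runs out of time. It is also at least as good as testing at the last stage. Any other policy earns at most a positive power of $\gamma$ times
\begin{equation}\label{eq:test}
\frac1{|E|}\Bigl(\sum_{\{u,v\}\in E}\max\Bigl\{0,\ \mu(u)+\mu(v)-\frac7{4k}\Bigr\}-\theta\Bigr),
\end{equation}
where $\mu\in\triangle(V)$ is the belief at the time of the test. This quantity is at most $1$. If some class has mass above $1/k+1/L$, an exit earns more than $1$.

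Otherwise all class masses are at most $1/k+1/L$. Call an edge \emph{active} if its term in \eqref{eq:test} is positive. An endpoint $u$ of an active edge has
\[
\mu(u)>\frac3{4k}-\frac1L\ge\frac12\Bigl(\frac1k+\frac1L\Bigr),
\]
so it holds more than half of the mass of its class. Each class thus has at most one such endpoint, and there are at most $\binom k2$ active edges. Each contributes at most $1/(4k)+2/L$.

If fewer than $\binom k2$ edges are active, their sum is at most $(\binom k2-1)/(4k)+k^2/L=\theta$. Then \eqref{eq:test} is nonpositive, and an exit is at least as good. If $\binom k2$ edges are active, they form the unique clique. The policy must then have written the clique's vertices, since a written class has all its mass on the written vertex. In this case $\beta_j$ is listed and attains the bound.

The listed vectors therefore represent the value function at all beliefs. As a table with one plan for player $\pw$, they represent it at all occupancy states, by summing over the histories of player $\pb$. Hence $\delta_{2k+2}=0$.

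\emph{The gap.}
At the initial belief, all exits earn zero and $\mathtt{accept}$ is illegal. The value is thus zero if there is no clique, and $\gamma^{k+1}/(8k|E|)$ otherwise. Let $\epsilon$ be a third of this gap after normalization. For fixed $k$ and $\gamma$, both the construction time and $\ell|M|/\epsilon$ are $O(|V|^{c_0})$, where $c_0$ is an absolute constant.

\emph{From satisfiability.}
By \citet{cikp}, the hypothesis gives an $a>0$ such that no bounded-error algorithm decides, in time $O(2^{an})$, the satisfiability of 3-CNF formulas with $n$ variables and at most one solution. The sparsification lemma \citep{ipz} writes such a formula as a disjunction of at most $2^{an/2}$ 3-CNF formulas on the same variables, in time $2^{an/2}\poly(n)$. Each has at most $bn$ clauses, where $b$ depends only on $a$. Each also has at most one solution.

Put $k=\lfloor(m-2)/2\rfloor$. Split the clauses of each formula evenly into $k$ groups. Let $V_i$ consist of the assignments to the variables of group $i$ that satisfy that group, and join compatible assignments from different groups. Then $|V|=O(2^{3bn/k})$ for fixed $k$. The graph has at most one $k$-clique, and it has one exactly when the formula is satisfiable. If a class or the edge set is empty, the formula is unsatisfiable. Otherwise our POMDP has $\delta_m=0$.

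An algorithm of the kind excluded by the theorem, repeated to reduce its error probability, would decide the original formula in time
\[
2^{an/2}\cdot2^{3bc_0(1+cm)n/k}\poly(n).
\]
Since $m\le4k$, this is $O(2^{an})$ when $c$ is small enough and $m$ is large enough, a contradiction.
\end{proof}

\end{document}
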